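\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Decentralized Douglas-Rachford splitting over compact submanifolds: the parity of the communication rounds decides the rate}
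\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized Douglas-Rachford splitting method (DDRS) of Deng, Hu and Wang uses the local losses only through their proximal operators, and communicates through a power $W^t$ of the mixing matrix. We determine its worst-case rate for nonsmooth weakly convex losses over compact submanifolds, for every doubly stochastic mixing matrix and every $t$. With step size $\alpha$, the stationarity error that DDRS can guarantee is of order $\alpha$ if $W^t$ is symmetric positive semidefinite, and of order $\sqrt\alpha$ in every other case. The corresponding iteration complexities are $\Theta(\epsilon^{-3})$ and $\Theta(\epsilon^{-4})$. Thus, if $W$ is symmetric with a negative eigenvalue, two rounds per iteration give a better exponent than any fixed odd number of rounds. In the Euclidean convex case, the same condition on $W^t$ is necessary and sufficient for convergence with all step sizes. For smooth convex losses on undirected networks we also find the exact step-size threshold.
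\end{abstract}

\section{Introduction}

Robust subspace recovery and orthogonal dictionary learning over a network lead to problems of the form
\begin{equation}\label{prob}
\min_{x_1,\dots,x_n}\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n\in\M,
\end{equation}
where $\M$ is a compact submanifold of a Euclidean space $\E$ and only agent $i$ knows the loss $f_i:\E\to\R$. In these applications $f_i$ is not differentiable.

For smooth losses, Deng, Hu and Wang \cite{DHW} solve \eqref{prob} by Douglas-Rachford splitting (DRS), replacing the global average by gradient tracking with $t$ communication rounds. In their analysis of this method, DDRS, the mixing matrix $W$ enters only through its contraction factor, so a larger $t$ is always better.

For convex problems, DRS needs neither smoothness nor a small step size. DDRS also makes sense without smoothness, since it never evaluates a gradient. However, a tracker has dynamics of its own, which an exact average does not have. We therefore ask: for which $W$ and $t$ does DDRS keep these advantages of DRS, and how much of them survives on a curved manifold?

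\subsection{Our contributions}
The answer does not depend on how small the contraction factor is. Put $V=W^t$ and
\begin{equation}\label{mu}
\mu:=\begin{cases}\max\{0,-\lambda_{\min}(V)\},& V=V^\top,\\ 1,& V\neq V^\top.\end{cases}
\end{equation}
Then $\mu=0$ exactly when $V$ is symmetric positive semidefinite.
\begin{itemize}
\item \textbf{The worst-case rate on every network.} For Lipschitz weakly convex losses, the worst-case squared stationarity error of DDRS after $K$ iterations is of exact order
\[
\frac1{\alpha K}+\alpha^2+\mu\alpha
\]
(Theorems \ref{thm:upper} and \ref{thm:sharp}). Error $\epsilon$ therefore takes $\Theta(\epsilon^{-3}+\mu\epsilon^{-4})$ iterations with the best constant step. For every symmetric $W$, the unmodified method with $t=2$ needs $\mathcal O(\epsilon^{-3})$ rounds, compared with $\tilde{\mathcal O}(\epsilon^{-4})$ in \cite{WHCDS,ZWLC}.

\item \textbf{Stalling under any asymmetry or negative eigenvalue.} If $\mu>0$, then however close $V$ is to exact averaging, there are convex losses on which agents that start from a common point oscillate forever with error of order $\sqrt\alpha$.

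\item \textbf{Exact step-size ranges in the Euclidean case.} DDRS converges for all convex losses and all $\alpha>0$ if and only if $\mu=0$. For symmetric $V$, it converges for all convex $L$-smooth losses if and only if $2\mu\alpha L<(1-\mu)^2$ (Theorem \ref{thm:flat}).
\end{itemize}
Our lower bounds concern DDRS, not all decentralized algorithms.

\subsection{Related works}
The constant-step analyses of nonconvex DRS in \cite{LP,TP,DHW} require one smooth term. Atenas and Solodov \cite{AS} remove smoothness and obtain asymptotic stationarity with vanishing steps. For centralized nonsmooth problems on manifolds, variants of ADMM find approximate KKT points in $\mathcal O(\epsilon^{-3})$ iterations with growing penalties \cite{Yuan,DJHW}, and in $\mathcal O(\epsilon^{-2})$ iterations when the regularizer and the manifold satisfy a compatibility condition \cite{SDH}.

Decentralized weakly convex problems are studied in \cite{CGS} for convex constraints, in \cite{WHCDS} for the Stiefel manifold, and in \cite{ZWLC} for compact submanifolds. In our normalization, their bounds are of order $\epsilon^{-4}$ up to logarithms. Like these works, we use the stationarity measure and the Moreau-envelope descent argument of \cite{DD,DDS}. For convex problems, it is known that additional local computation reduces the number of rounds by a factor $1/\epsilon$ \cite{Scaman}.

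The closest precedents for the role of $\mu$ are Tracking-ADMM \cite{FNNP} and Proximal-Tracking \cite{FP}; see also \cite{YX}. These are different recursions, for convex problems, which converge for every penalty under the assumption that the mixing matrix is symmetric positive semidefinite. The sufficiency in Theorem \ref{thm:flat}(i) is the analogue for DDRS. We add necessity and the rates on manifolds.

Our energy estimate is a passivity argument in the spirit of \cite{LRP}. The counterexamples adapt two ideas: roots-of-unity cycles \cite{GTD}, and the duality between cycles and stability multipliers \cite{KS}.

\subsection{Notation}
Let $J=\frac1n\one\one^\top$. For $\bx=(x_1,\dots,x_n)\in\E^n$, write $\hat x=\frac1n\sum_ix_i$, $\bx^\perp=\bx-J\bx$ and $\|\bx\|_\infty=\max_i\|x_i\|$. We use the normalized inner product $\ip{\bx}{\bz}=\frac1n\sum_i\ip{x_i}{z_i}$ and identify $y\in\E$ with $(y,\dots,y)$. Matrices of size $n$ act on the agent index, and their norm $\|\cdot\|_\infty$ is the largest absolute row sum. Linear maps of $\E$ act on each block. Finally, $F=\frac1n\sum_if_i$ and $F^*=\min_\M F$.

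\section{Preliminary}

We allow directed networks.
\begin{assumption}\label{as:W}
$W$ is nonnegative and doubly stochastic, and $W^j\to J$ as $j\to\infty$.
\end{assumption}
For $V=W^t$ with $t\ge1$, define
\[
\chi:=1+\sum_{j\ge0}\|V^j-J\|_\infty<\infty .
\]
On vectors of zero mean, $I-V$ has the inverse $\sum_{j\ge0}(V^j-J)$, of norm at most $\chi$. The value of $\chi$ is largest at $t=1$. Moreover, $\chi\le4$ once $\sqrt n\,\|W-J\|_2^t\le\frac12$.

\subsection{Proximal smoothness}
Let $\M$ be a compact $C^2$ submanifold, and let $\Pi_y$ be the orthogonal projector onto $T_y\M$. Fix $\tau>0$ such that, for all $y,z\in\M$,
\begin{equation}\label{geom}
\|(I-\Pi_y)(z-y)\|\le\frac{\|z-y\|^2}{2\tau},\qquad \|\Pi_y-\Pi_z\|\le\frac{\|z-y\|}{\tau}.
\end{equation}
Such a constant exists by compactness; see \cite{Fed,BLW} for its relation to the radius of proximal smoothness. We write $\mathcal P_\M(x)$ for any point of $\M$ nearest to $x$.

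\subsection{Stationary point}
\begin{assumption}\label{as:f}
Each $f_i$ is $G$-Lipschitz with $G>0$, and $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$.
\end{assumption}
Put $\kappa=\rho+G/\tau$ and $\beta=5\kappa$. As in \cite{DDS,WHCDS}, the stationarity error of $z\in\M$ is
\[
\mathcal S(z):=\beta\|z-y\|,\qquad y\in\operatorname*{arg\,min}_{\M}\Big\{F+\frac\beta2\|\cdot-z\|^2\Big\},
\]
where we take the largest value should there be several minimizers. Since $\beta(z-y)\in\partial F(y)+N_y\M$, the bound $\mathcal S(z)\le\epsilon$ places $z$ within $\epsilon/\beta$ of a point that has a Riemannian subgradient of norm at most $\epsilon$.

\section{The decentralized Douglas-Rachford splitting method}

Algorithm \ref{alg} is the iteration of \cite{DHW}, started from a common point. The choice $\bx_0=\bs_0$ made there will be called the \emph{standard start}.

\begin{algorithm}[htbp]
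\caption{DDRS \cite{DHW}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^\circ\in\M$, $V=W^t$, $\alpha>0$ with $\alpha\rho<1$, and $\bx_0,\bs_0$ with $\|\bs_0-\bx_0\|_\infty\le\alpha G$.
\STATE Set $\bz_0=x^\circ$ and $\bd_0=\bx_0-\bs_0$.
\FOR{$k=1,2,\dots$}
\STATE $\bs_k=\bs_{k-1}+\bz_{k-1}-\bx_{k-1}$.
\STATE $x_{i,k}=\prox_{\alpha f_i}(s_{i,k})$ for each $i$.
\STATE $\bd_k=V\bd_{k-1}+(\bx_k-\bs_k)-(\bx_{k-1}-\bs_{k-1})$.
\STATE $z_{i,k}=\mathcal P_\M\big((V\bx_k)_i+d_{i,k}\big)$ for each $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, define
\[
\bg_k=\bs_k-\bx_k,\qquad \bv_k=V\bx_k+\bd_k-\bz_k,\qquad \bu_k=\bd_k+\bg_k,\qquad c_k=\hat s_k .
\]
For $k\ge1$ we have $g_{i,k}\in\alpha\partial f_i(x_{i,k})$ and $v_{i,k}\in N_{z_{i,k}}\M$. The updates give $\hat u_k=0$ and
\begin{gather}
\bs_{k+1}=\bz_k+\bg_k,\qquad \bx_k=\bz_{k-1}+\bg_{k-1}-\bg_k,\label{rel}\\
\bs_{k+1}=V\bx_k+\bu_k-\bv_k,\qquad \bu_{k+1}=V\bu_k+(I-V)\bg_k,\label{lin}\\
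\hat x_k=c_k-\hat g_k,\qquad \hat z_k=c_k-2\hat g_k-\hat v_k,\qquad c_{k+1}=c_k-\hat g_k-\hat v_k.\label{mean}
\end{gather}

\section{Convergence analysis}\label{sec:upper}

In this section and in Appendices \ref{app:useful} and \ref{app:upper}, Assumptions \ref{as:W} and \ref{as:f} hold and $C$ denotes constants that depend only on $\chi$. We write $D=\alpha G$ and $\Delta=F(x^\circ)-F^*$, and we assume $\alpha\kappa\le1/(121\chi^3)$. Note that $\|\bg_k\|_\infty\le D$ and $D/\tau\le\alpha\kappa$. The results of this section are proved in Appendix \ref{app:upper}.

The first lemma keeps the agents together for every $t\ge1$.
\begin{lemma}\label{lem:stay}
For all $k\ge1$,
\[
\|\bd_k\|_\infty+\|\bv_k\|_\infty+\|\bz_k^\perp\|_\infty+\|\bz_k-\bz_{k-1}\|_\infty\le CD .
\]
Consequently, all blocks of $\bx_k,\bs_k,\bs_{k+1},\bz_{k-1},\bz_k$ lie within $CD$ of $c_k$.
\end{lemma}

The disagreement need not decay, so $\ip{\bg_k^\perp}{\bx_k^\perp}$ can be of order $D^2$ at every iteration. When $\mu=0$, these terms do not accumulate, except for a small contribution from the curvature. This is the only step of the upper bound that uses $\mu$.
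\begin{lemma}\label{lem:passive}
For all $K\ge1$,
\[
\sum_{k=1}^K\ip{\bg_k^\perp}{\bx_k^\perp}\le CD^2\big(1+K(\mu+\alpha\kappa)\big).
\]
\end{lemma}

The next inequality takes the place of the descent of the Douglas-Rachford envelope. Its error term is the same for all comparison points.
\begin{lemma}\label{lem:descent}
Let $\phi_k=\frac1n\sum_if_i(x_{i,k})$. There are real numbers $e_k$, with $\sum_{k=1}^Ke_k\le CD^2(1+K(\mu+\alpha\kappa))$ for all $K$, such that for all $k\ge1$ and $y\in\M$,
\begin{equation}\label{descent}
\tfrac12\|c_{k+1}-y\|^2\le\big(\tfrac12+C\alpha\kappa\big)\|c_k-y\|^2+\alpha\big(F(y)-\phi_k\big)+e_k .
\end{equation}
\end{lemma}

The value $\phi_k$ is taken at an infeasible point. Comparing it with $F$ by Lipschitz continuity would cost $CGD$ per iteration, and would give only an error of order $\sqrt\alpha$. We show instead that the infeasibility averages out over about $1/(\alpha\kappa)$ iterations (Lemma \ref{lem:avg}). This leads to the main upper bound.

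\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:W} and \ref{as:f} hold. There is a constant $C$, depending only on $\chi$, such that if $\alpha\kappa\le1/C$, then Algorithm \ref{alg} satisfies $\|z_{i,k}-z_{j,k}\|\le C\alpha G$ for all $i,j,k$, and for all $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\max_i\mathcal S(z_{i,k})^2\le C\Big(\frac{\Delta+\alpha G^2}{\alpha K}+\alpha^2\kappa^2G^2+\mu\alpha\kappa G^2\Big).
\end{equation}
\end{theorem}

Let $W$ be symmetric, $t$ even and $\epsilon\le G$. A step of order $\epsilon/(\kappa G)$ then gives error $\epsilon$ within $\mathcal O(\kappa G\Delta\epsilon^{-3}+G^2\epsilon^{-2})$ iterations. The hidden constant is absolute if $\sqrt n\,\|W-J\|_2^t\le\frac12$.

\section{Matching lower bounds}\label{sec:lower}

Consider all instances, of any dimension, that have convex losses and satisfy our assumptions with $G=\tau=1$, $\rho=0$ and $\Delta\le1$. We call them \emph{normalized}. For fixed $W$ and $t$, let
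\[
\mathcal R(\alpha,K):=\sup\ \min_{1\le k\le K}\ \min_i\ \mathcal S(z_{i,k})^2,
\]
where the supremum is over all runs of Algorithm \ref{alg} on normalized instances. The results of this section are proved in Appendix \ref{app:lower}.

When $\bv_k=0$, the recursion \eqref{lin} with $\bx_k=\bs_k-\bg_k$ is a linear system with input $\bg_k$. For $|q|=1$, $q\ne1$, the input $\bg_k=q^k\boldsymbol\gamma$ admits the solution $\bx_k=-q^kT(q)\boldsymbol\gamma$, where
\begin{equation}\label{transfer}
T(q)=(q-1)\big((q+1)I-V\big)(qI-V)^{-2}.
\end{equation}
Convex losses can sustain this oscillation if each agent's displacement is nearly in phase with its subgradient. A negative eigenvalue of $V$ allows this at $q=-1$. Asymmetry allows it at a low frequency.

\begin{lemma}\label{lem:freq}
Suppose that Assumption \ref{as:W} holds and $V\ne V^\top$. There are $N\ge3$ and linearly dependent vectors $\gamma_1,\dots,\gamma_n\in\Cx^n$ such that, with $q=e^{2\pi\mathrm i/N}$, every number $\nu_i:=-\gamma_i^*(T(q)\boldsymbol\gamma)_i$ is nonzero and satisfies $|\arg\nu_i|<\pi/N$.
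\end{lemma}

Such an oscillation can hide a slope of order $\sqrt{\mu\alpha}$ from the algorithm.

\begin{lemma}\label{lem:stall}
Suppose that Assumption \ref{as:W} holds and $\mu>0$. There is $c>0$ such that, for every $\alpha\le c\mu$, some normalized instance with the standard start has $\mathcal S(z_{i,k})^2\ge c\mu\alpha$ for all $i$ and $k$. If $V$ is symmetric, $c$ depends only on $n$ and an upper bound on $\chi$.
\end{lemma}

Two further examples account for the other terms of \eqref{main}. The one for $\alpha^2$ is a rotating orbit on a sphere, and it is the only example that uses $\bx_0\ne\bs_0$.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{as:W} holds, and let $t\ge1$. There is $c>0$ such that, for $\alpha\le c$ and $K\ge1/\alpha$,
\[
c\Big(\frac1{\alpha K}+\alpha^2+\mu\alpha\Big)\le\mathcal R(\alpha,K)\le\frac1c\Big(\frac1{\alpha K}+\alpha^2+\mu\alpha\Big).
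\]
Hence, as $\epsilon\to0$, the least $K$ for which some $\alpha\le c$ gives $\mathcal R(\alpha,K)\le\epsilon^2$ is $\Theta(\epsilon^{-3}+\mu\epsilon^{-4})$. If $W$ is symmetric, the constants do not depend on $t$.
\end{theorem}

In particular, let $W$ be symmetric with $\lambda_{\min}(W)<0$. The complexity is then $\Theta(\epsilon^{-3})$ for even $t$, and $\Theta(\epsilon^{-3}+|\lambda_{\min}(W)|^t\epsilon^{-4})$ for odd $t$.

\section{The Euclidean case}

For convex problems, the same condition decides exact convergence. Let $\M=\E$, let the $f_i$ be finite convex functions such that $F$ has a minimizer, and use the standard start. We say that DDRS \emph{converges} if all $x_{i,k}$ tend to the same minimizer of $F$. The next theorem is proved in Appendix \ref{app:flat}.

\begin{theorem}\label{thm:flat}
Suppose that Assumption \ref{as:W} holds, and let $\alpha>0$.
\begin{itemize}
\item[(i)] DDRS converges for all such losses, in all dimensions, if and only if $V$ is symmetric positive semidefinite.
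\item[(ii)] If $V$ is symmetric, DDRS converges for all such losses with $L$-Lipschitz gradients if and only if $2\mu\alpha L<(1-\mu)^2$.
\end{itemize}
\end{theorem}

For example, take a ring of eight agents with weights $1/3$, so that $\lambda_{\min}(W)=-1/3$. The admissible steps are $\alpha L<2/3$ for $t=1$, all $\alpha>0$ for $t=2$, and $\alpha L<338/27$ for $t=3$.

\section{Conclusion}
DDRS keeps the advantages of DRS exactly when $W^t$ is symmetric positive semidefinite. It then converges with every step size on convex problems, and it reaches an error of order $\alpha$ on nonsmooth problems over compact submanifolds. For every other mixing matrix, the worst-case error is of order $\sqrt\alpha$. On an undirected network, an even number of rounds is enough to secure the better rate.

\appendices

\section{Useful lemmas}\label{app:useful}

\begin{lemma}\label{lem:mean}
Let a finitely supported probability distribution on $\M$ have mean $m$ and variance $Q$, and let $y=\mathcal P_\M(m)$. Then $\|y-m\|\le\min\{\sqrt Q,\,Q/\tau\}$.
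\end{lemma}
\begin{proof}
No point of the support is closer to $m$ than $y$, so $\|y-m\|^2\le Q$. Since $m-y\in N_y\M$, averaging \eqref{geom} gives $\|m-y\|\le(Q+\|m-y\|^2)/(2\tau)\le Q/\tau$.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $y,z\in\M$ and $w\in\partial F(y)+N_y\M$, then $\mathcal S(z)\le2\|w\|+3\beta\|z-y\|$.
\end{lemma}
\begin{proof}
Let $y'$ be the minimizer that defines $\mathcal S(z)$, and put $w'=\beta(z-y')$. Comparing the objective at $y'$ and $z$ gives $\|w'\|\le2G$, so we may assume $\|w\|\le G$. Then $w$ and $w'$ differ from subgradients of $F$ by normal vectors of norm at most $2G$ and $3G$. By weak convexity and \eqref{geom},
\[
\ip{w'-w}{y'-y}\ge-\Big(\rho+\frac{5G}{2\tau}\Big)\|y'-y\|^2\ge-\frac\beta2\|y'-y\|^2 .
\]
Substituting $w'=\beta(z-y)-\beta(y'-y)$ gives $\frac\beta2\|y'-y\|\le\|w\|+\beta\|z-y\|$. The triangle inequality finishes the proof.
\end{proof}

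The next lemma supplies an energy for the recursion \eqref{lin}.

\begin{lemma}\label{lem:energy}
Let $V$ be symmetric. On pairs of zero-mean vectors there is a quadratic form $H$, with $0\le H(\bs,\bu)\le C(\|\bs\|^2+\|\bu\|^2)$, such that for all zero-mean $\bx,\bg,\bu$,
\begin{align*}
&H(\bx+\bg,\bu)-H\big(V\bx+\bu,\,V\bu+(I-V)\bg\big)\\
&\qquad\ge2\ip{\bg}{\bx}+(1-\|V-J\|_2^2)\|\bx\|^2-3\mu\big(\|\bx\|^2+\|\bg-\bu\|^2\big).
\end{align*}
\end{lemma}
\begin{proof}
We diagonalize $V$ on $\one^\perp$ and define $H$ as a sum of scalar forms. For an eigenvalue $w$, put $a=1-w\in[1/\chi,2)$ and
\[
H_w(s,u)=\frac{1+a}{a^2}u^2+\frac2a\,u(s-u)+R(s-u)^2,\qquad
R=\begin{cases}\dfrac{1+w}{1+wa},&w\ge0,\\ 1,&w<0.\end{cases}
\]
Since $1\le R\le2$, the two bounds on $H$ hold. Let $r=g-u$. The update sends $u$ to $u+ar$, and it sends $s-u=x+r$ to $wx-ar$. Expanding, we obtain
\begin{align*}
&H_w(x+g,u)-H_w(wx+u,\,wu+ag)-2gx\\
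&\qquad=R(1-w^2)x^2+2\big[R(1+wa)-(1+w)\big]xr+w\big[R(1+a)-1\big]r^2 .
\end{align*}
For $w\ge0$, the cross term vanishes and the last term is nonnegative. For $w<0$, these two terms equal $-2w^2xr+war^2\ge-3\mu(x^2+r^2)$.
\end{proof}

\section{Convergence of DDRS}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:stay}}
We have $\hat d_k=-\hat g_k$ and
\[
\bd_k^\perp=-(V^k-J)\bg_0+\sum_{j=1}^k(V^{k-j}-J)(\bg_{j-1}-\bg_j),
\]
so $\|\bd_k\|_\infty\le(1+2\chi)D$. Put $\bb_k=V(\bg_{k-1}-\bg_k)+\bd_k$. Then $\|\bb_k\|_\infty\le5\chi D$, and \eqref{rel} gives
\begin{equation}\label{zrec}
\bz_k=V\bz_{k-1}+\bb_k-\bv_k .
\end{equation}
The number $\|v_{i,k}\|$ is the distance from $(V\bz_{k-1}+\bb_k)_i$ to $\M$. Lemma \ref{lem:mean}, applied with the weights in row $i$ of $V$, yields
\[
\|\bv_k\|_\infty\le5\chi D+\|\bz_{k-1}^\perp\|_\infty^2/\tau .
\]
Unrolling \eqref{zrec} from $\bz_0^\perp=0$ gives
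\[
\|\bz_k^\perp\|_\infty\le10\chi^2D+\frac\chi\tau\max_{j<k}\|\bz_j^\perp\|_\infty^2 .
\]
Since $D/\tau\le1/(121\chi^3)$, induction shows that $\|\bz_k^\perp\|_\infty\le11\chi^2D$. The other bounds follow from \eqref{zrec} and \eqref{rel}. \qed

\subsection{Proof of Lemma \ref{lem:passive}}
If $V\ne V^\top$, then $\mu=1$ and Lemma \ref{lem:stay} suffices. Let $V$ be symmetric. We use the energy $H$ in the tangent directions of a frame that moves with the first agent. Put $\Pi_k=\Pi_{z_{1,k}}$ and
\begin{align*}
E_k(\bs,\bu)&=H(\Pi_k\bs,\Pi_k\bu)+\|(I-\Pi_k)\bs\|^2,\\
\tilde\bs_{k+1}&=\Pi_k(V\bx_k^\perp+\bu_k)+(I-\Pi_k)\bg_k^\perp .
\end{align*}
Apply Lemma \ref{lem:energy} to the tangent components, and $\|\bx+\bg\|^2-\|\bg\|^2\ge2\ip{\bg}{\bx}$ to the normal components. Together with Lemma \ref{lem:stay}, this gives
\begin{equation}\label{frozen}
2\ip{\bg_k^\perp}{\bx_k^\perp}\le E_k(\bs_k^\perp,\bu_k)-E_k(\tilde\bs_{k+1},\bu_{k+1})+C\mu D^2 .
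\end{equation}
By \eqref{rel} and \eqref{lin},
\[
\bs_{k+1}^\perp-\tilde\bs_{k+1}=-\Pi_k\bv_k^\perp+(I-\Pi_k)\bz_k^\perp .
\]
By \eqref{geom} and Lemma \ref{lem:stay}, the vectors $\Pi_kv_{i,k}=(\Pi_k-\Pi_{z_{i,k}})v_{i,k}$ and $(I-\Pi_k)(z_{i,k}-z_{1,k})$ have norm at most $CD^2/\tau$. Hence $\|\bs_{k+1}^\perp-\tilde\bs_{k+1}\|\le CD^2/\tau$. Also, $\|\Pi_{k+1}-\Pi_k\|\le CD/\tau$.

All arguments of $E_k$ in \eqref{frozen} have norm at most $CD$. Replacing $E_k(\tilde\bs_{k+1},\bu_{k+1})$ by $E_{k+1}(\bs_{k+1}^\perp,\bu_{k+1})$ therefore costs at most $CD^3/\tau\le C\alpha\kappa D^2$. The sum over $k$ now telescopes, and $0\le E_k(\bs_k^\perp,\bu_k)\le CD^2$. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
Weak convexity, \eqref{geom} and Lemma \ref{lem:stay} give
\[
\ip{\bg_k}{\bx_k-y}+\ip{\bv_k}{\bz_k-y}\ge\alpha\big(\phi_k-F(y)\big)-C\alpha\kappa\big(\|c_k-y\|^2+D^2\big).
\]
Split the left side into means and zero-mean parts. By \eqref{mean}, the means contribute
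\[
\ip{c_k-c_{k+1}}{c_{k+1}-y}\le\tfrac12\|c_k-y\|^2-\tfrac12\|c_{k+1}-y\|^2 .
\]
Moreover, \eqref{geom} gives $\ip{\bv_k^\perp}{\bz_k^\perp}=n^{-2}\sum_{i,j}\ip{v_{i,k}}{z_{i,k}-z_{j,k}}\le CD^3/\tau$. Thus \eqref{descent} holds with $e_k=\ip{\bg_k^\perp}{\bx_k^\perp}+C\alpha\kappa D^2$, and Lemma \ref{lem:passive} bounds the sum. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\theta\in[\alpha\kappa,\frac12]$. It will be chosen at the end, and until then no constant $C$ depends on it. Define exponential averages of a sequence $(b_j)$ by
\[
\A_k[b_j]=(1-\theta)^{k-1}b_1+\sum_{j=2}^k\theta(1-\theta)^{k-j}b_j .
\]
Summation by parts gives
\begin{equation}\label{abel}
\big\|\A_k[b_j-b_{j-1}]\big\|\le2\eta_k\sup_{j\ge0}\|b_j\|,\qquad \eta_k:=\theta+(1-\theta)^{k-1}.
\end{equation}
Set
\[
m_k=\A_k[\hat z_{j-1}],\qquad Q_k=\A_k\big[\|\bz_{j-1}-m_k\|^2\big],\qquad \Phi_k=\A_k[\phi_j],\qquad y_k=\mathcal P_\M(m_k).
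\]
Lemma \ref{lem:mean} shows that
\begin{equation}\label{ym}
\|y_k-m_k\|\le\min\{\sqrt{Q_k},\,Q_k/\tau\}.
\end{equation}

\begin{lemma}\label{lem:avg}
For all $k\ge1$, we have $F(y_k)\le\Phi_k+C\kappa(Q_k+D^2)+CGD\eta_k$.
\end{lemma}
\begin{proof}
Write $y=y_k$, $\Omega=Q_k+D^2$ and $\bar\bz=\A_k[\bz_{j-1}]$. By Lemma \ref{lem:stay} and \eqref{ym}, every agent satisfies
\begin{equation}\label{second}
\A_k\big[\|z_{i,j-1}-y\|^2+\|z_{i,j}-y\|^2+\|x_{i,j}-y\|^2\big]\le C\Omega .
\end{equation}
It follows from \eqref{geom} that $\|(I-\Pi_y)(\bar z_i-y)\|\le C\Omega/\tau$.

Since $m_k-y\in N_y\M$, the tangent component of $\bar\bz-y$ is $\Pi_y\bar\bz^\perp$. The tracking update and \eqref{zrec} give
\begin{align*}
(I-V)\bd_j^\perp&=V(\bd_{j-1}^\perp-\bd_j^\perp)+\bg_{j-1}^\perp-\bg_j^\perp,\\
(I-V)\bz_{j-1}^\perp&=\bz_{j-1}^\perp-\bz_j^\perp+V(\bg_{j-1}^\perp-\bg_j^\perp)+\bd_j^\perp-\bv_j^\perp .
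\end{align*}
Apply $\A_k$ and \eqref{abel}, and invert $I-V$. The first identity gives $\|\A_k[\bd_j^\perp]\|_\infty\le CD\eta_k$. The second then gives
\[
\|\Pi_y\bar\bz^\perp\|_\infty\le CD\eta_k+C\max_i\A_k\big[\|\Pi_yv_{i,j}\|\big].
\]
By \eqref{geom}, $\|\Pi_yv_{i,j}\|\le CD\|z_{i,j}-y\|/\tau$. The last term is therefore at most $CD\sqrt\Omega/\tau\le C\Omega/\tau$.

Now let $\bar x_i=\A_k[x_{i,j}]$. By \eqref{rel} and \eqref{abel}, $\|\bar x_i-\bar z_i\|\le2D\eta_k$. Altogether, $\|\bar x_i-y\|\le C(\Omega/\tau+D\eta_k)$. Lipschitz continuity, Jensen's inequality for $f_i+\frac\rho2\|\cdot-y\|^2$, and \eqref{second} yield
\[
f_i(y)\le f_i(\bar x_i)+G\|\bar x_i-y\|\le\A_k[f_i(x_{i,j})]+C\rho\Omega+CG(\Omega/\tau+D\eta_k).
\]
Averaging over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The consensus bound is part of Lemma \ref{lem:stay}. All sums below run over $1\le k\le K$. Put $B=\theta/\alpha$, $r_k=\|c_k-m_k\|$, and
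\[
X=\sum r_k^2+KD^2,\qquad Z=(\theta+\mu)KD^2+\frac{\Delta+GD}{B}.
\]
Then $D^2\le Z$ and $\sum e_k\le CZ$. We have $Q_1=0$ and
\[
Q_{k+1}\le(1-\theta)Q_k+\theta\|\bz_k-m_k\|^2\le(1-\theta)Q_k+\theta(2r_k^2+CD^2),
\]
so $\sum Q_k\le CX$. Next, $\Phi_1=\phi_1\le F(x^\circ)+2GD$ and $\phi_k\ge F^*-CGD$. Hence
\[
\sum(\Phi_k-\phi_k)=\frac{1-\theta}\theta(\Phi_1-\Phi_K)\le\frac{\Delta+CGD}{\theta}.
\]
Since $\sum\eta_k\le K\theta+1/\theta$, Lemma \ref{lem:avg} gives
\begin{equation}\label{gap}
\alpha\sum\big(F(y_k)-\phi_k\big)\le C(\alpha\kappa X+Z).
\end{equation}

We apply \eqref{descent} twice. The first application bounds $X$. Take $y=y_k$. By \eqref{ym}, we have $|\ip{c_{k+1}-c_k}{y_k-m_k}|\le C\alpha\kappa Q_k$ and $\|c_k-y_k\|^2\le2(r_k^2+Q_k)$. Thus
\[
\|c_{k+1}-m_k\|^2\le r_k^2+2\alpha\big(F(y_k)-\phi_k\big)+C\alpha\kappa(r_k^2+Q_k)+2e_k .
\]
On the other hand, $c_{k+1}-m_{k+1}=(1-\theta)(c_{k+1}-m_k)+\theta\hat g_k$. Convexity of the squared norm gives
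\[
\|c_{k+1}-m_k\|^2\ge(1+\theta)r_{k+1}^2-2\theta D^2 .
\]
Summing, and using $r_1\le D$ and \eqref{gap}, we obtain $\theta X\le C(\alpha\kappa X+Z)$. If $B/\kappa$ exceeds a constant depending only on $\chi$, it follows that
\begin{equation}\label{Xbound}
\theta X\le CZ .
\end{equation}

For the second application, let $y_k'$ minimize $F+\frac B2\|\cdot-c_k\|^2$ on $\M$. Let $\psi_k$ be the minimum value, and put $p_k=\|y_k'-c_k\|$. Then
\[
\psi_{k+1}\le F(y_k')+\tfrac B2\|c_{k+1}-y_k'\|^2,\qquad F(y_k')\le F(y_k)+B(r_k^2+Q_k)-\tfrac B2p_k^2 .
\]
With $y=y_k'$, inequality \eqref{descent} gives
\[
\frac{\psi_{k+1}-\psi_k}{B}\le\alpha\big(F(y_k)-\phi_k\big)+\theta(r_k^2+Q_k)-\Big(\frac\theta2-C\alpha\kappa\Big)p_k^2+e_k .
\]
Now fix $B/\kappa$ to be a constant, depending only on $\chi$, so large that \eqref{Xbound} holds and $C\alpha\kappa\le\theta/4$. The step-size condition of the theorem ensures $\theta\le\frac12$. We have $\psi_1\le F(x^\circ)+BD^2/2$ and $\psi_{K+1}\ge F^*$. Summing, and using \eqref{gap} and \eqref{Xbound}, yields $\theta\sum p_k^2\le CZ$.

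Finally, $B(c_k-y_k')\in\partial F(y_k')+N_{y_k'}\M$. Lemmas \ref{lem:transfer} and \ref{lem:stay} give $\mathcal S(z_{i,k})\le C\kappa(p_k+D)$. The left side of \eqref{main} is therefore at most $C\kappa^2Z/(\theta K)$, which is the claimed bound.
\end{proof}

\section{Lower bounds for DDRS}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:freq}}
We first claim that, for some $N\ge3$, there is a Hermitian matrix $\Gamma\succeq0$ such that all diagonal entries of $-T(q)\Gamma$ lie in the open sector $\{\nu\ne0:|\arg\nu|<\pi/N\}$.

Suppose not. For each $N$, separate the convex cone $\{-\diag(T(q)\Gamma):\Gamma\succeq0\}$ from the product of the $n$ sectors. This gives a unit vector $m^N\in\Cx^n$ with
\begin{equation}\label{mult}
\re\big(w^*\diag(m^N)\,T(q)\,w\big)\ge0\qquad\text{for all }w\in\Cx^n .
\end{equation}
Pass to a subsequence with $m^N\to m$. Let $\omega=2\pi/N$, $Y=\sum_{j\ge0}(V^j-J)$ and $P=Y+Y^2$. By \eqref{transfer},
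\[
T(q)=\frac q{q-1}J+\mathrm i\omega P+\mathcal O(\omega^2).
\]
Let $v\perp\one$ and $\lambda\in\Cx$. Taking $w=v+(1-q^{-1})\lambda\one$ in \eqref{mult} and letting $N\to\infty$ gives $\re(\lambda v^*m)\ge0$. Hence $m=m_0\one$ with $m_0\neq0$. Taking instead $w=\one$ and $w=v$, and rescaling by $\omega$ and $1/\omega$ respectively, gives
\begin{equation}\label{limit}
\im m_0\ge0,\qquad \re(\mathrm i\,m_0\,v^*Pv)\ge0\quad\text{for all }v\perp\one .
\end{equation}

Now $\operatorname{tr}(I-V)^2=\sum_i(1-V_{ii})^2+\sum_{i\ne j}V_{ij}V_{ji}>0$. So $I-V$ has an eigenvalue $a$ with $\re(a^2)>0$. Every nonzero eigenvalue of $I-V$ has positive real part. Thus the eigenvalue $a^{-1}+a^{-2}$ of $P$ has positive real part, and $v^\top Pv>0$ for some real $v\perp\one$. By \eqref{limit}, $m_0$ is real. Applying \eqref{limit} to both $v$ and $\bar v$ shows that $v^*Pv$ is always real. Hence $P$ is symmetric.

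The matrix $Y+\frac12I$ has its spectrum in the open right half-plane, so it is the principal square root of $P+\frac14I$. By uniqueness of this root, $Y$ is symmetric. Then $V$ is symmetric, which is a contradiction. The claim follows.

A nonsymmetric doubly stochastic matrix has $n\ge3$, so $n^2>2n$. There is therefore a Hermitian $\Gamma'\ne0$ with $\diag(T(q)\Gamma')=0$. The positive semidefinite cone contains no line, so by adding a real multiple of $\Gamma'$ we can make $\Gamma$ singular. Take the $\gamma_i^\top$ to be the rows of $\Gamma^{1/2}$. They are linearly dependent, and $\gamma_i^*(T(q)\boldsymbol\gamma)_i=(T(q)\Gamma)_{ii}$. \qed

\subsection{Proof of Lemma \ref{lem:stall}}
For a prescribed input $(\bg_k)_{k\ge1}$, the \emph{response} is the solution of \eqref{lin} with $\bv_k=0$, $\bx_k=\bs_k-\bg_k$, $\bu_1=0$ and $\bs_1=x^\circ$. If the input is periodic with zero sum over a period, then the response is bounded. This follows from \eqref{mean} for the means, and from $\chi<\infty$ for the zero-mean parts.

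\emph{Step 1: a periodic input.} We find vectors $g_{i,k}$ and reals $b_{i,k}$, periodic in $k$ with zero sum over a common period, a point $x^\circ$, an index $k_0$, and constants $h_0\in(0,1]$ and $c_0>0$, such that the response $\bx_k$ to $\bg_k$ satisfies
\begin{gather}
\ip{g_{i,k}-g_{i,l}}{x_{i,k}}+(b_{i,k}-b_{i,l})h\ge0\quad\text{for all }i,\ l,\ k\ge k_0,\ |h|\le2h_0,\label{P1}\\
\frac1n\sum_i\max_l\big\{\ip{g_{i,l}}{x}+b_{i,l}h\big\}\ge c_0h\quad\text{for all }x\text{ and }h\ge0.\label{P2}
\end{gather}

Suppose that $V$ is symmetric. Choose $e\in\R^n$ with $Ve=-\mu e$ and $\|e\|_\infty=1$, so that $\sum_ie_i=0$. Put $g_{i,k}=(-1)^ke_i$, $b_{i,k}=(-1)^ke_i^2$ and $x^\circ=0$. The response is $\bx_k=(-1)^kX_ke$ and $\bu_k=(-1)^{k+1}U_ke$, where
\[
X_1=-1,\quad U_1=0,\qquad X_{k+1}=\mu X_k+U_k-1,\qquad U_{k+1}=\mu U_k+1+\mu .
\]
Thus $X_2=-1-\mu$, $X_3=-\mu^2$ and $X_4=2\mu+\mu^2-\mu^3$. Since $U_k\ge(1+\mu)^2$ for $k\ge3$, we get $X_k\ge2\mu$ for all $k\ge4$. The left side of \eqref{P1} is either $0$ or $2e_i^2(X_k\pm h)$. So \eqref{P1} holds with $k_0=4$ and $h_0=\mu$. Choosing $l$ even gives \eqref{P2} with $c_0=1/n$.

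Suppose that $V$ is not symmetric. With the data of Lemma \ref{lem:freq}, put $g_{i,k}=q^k\gamma_i$, regarding $\Cx^n$ as a real Euclidean space. Let $x^\circ$ be the mean of $\bs_1$ in the periodic solution given by \eqref{transfer}. The response differs from that solution by a zero-mean solution of the homogeneous recursion, which tends to zero. Hence, as $k\to\infty$,
\[
\ip{g_{i,k}-g_{i,l}}{x_{i,k}}=\re\big((1-q^{k-l})\nu_i\big)+o(1).
\]
For $l\not\equiv k\pmod N$, the main term is positive because $|\arg\nu_i|<\pi/N$. By linear dependence, some $b\in\Cx^n$ lies outside the range of $x\mapsto(\gamma_i^*x)_i$. Put $b_{i,l}=\re(q^{-l}b_i)$. Then \eqref{P1} holds for large $k_0$ and small $h_0$. The $i$th maximum in \eqref{P2} is at least $\frac12|\gamma_i^*x+b_ih|$, so \eqref{P2} holds for some $c_0>0$.

In the remaining steps, constants do not depend on $\alpha$ or on the parameter $\vartheta$ below. For symmetric $V$, they depend only on $n$ and an upper bound on $\chi$.

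\emph{Step 2: convex losses that produce this input.} Add two real variables $\xi$ and $r$. The first carries the hidden slope, and the second enforces the first $k_0$ steps. For $\vartheta\in(0,1]$ and $r_l=\Lambda2^{-l}$, define
\[
\tilde f_i(x,\xi,r)=\sup_{l\ge1}\Big\{\ip{g_{i,l}}{x}+b_{i,l}(h_0-\vartheta\xi)+r_lr-\tfrac12r_l^2\Big\}.
\]
The $k$th affine piece has gradient $(g_{i,k},-\vartheta b_{i,k},r_k)$. Consider the response to these gradients from the point $(x^\circ,0,\Lambda)$. It has the form $(x_{i,k},\xi_{i,k},r_k)$ with $|\xi_{i,k}|\le C_1\vartheta$. Assume $C_1\vartheta^2\le h_0$, so that $h=h_0-\vartheta\xi_{i,k}$ lies in $[0,2h_0]$.

At the point $(x_{i,k},\xi_{i,k},r_k)$, piece $k$ minus piece $l$ equals the left side of \eqref{P1} plus $\frac12(r_k-r_l)^2$. This is nonnegative for $k\ge k_0$. For $k<k_0$ and $l\ne k$ we have $|r_k-r_l|\ge\Lambda2^{-k_0}$, so it is also nonnegative once $\Lambda$ is a large constant. Hence piece $k$ is active, and its gradient is a subgradient of $\tilde f_i$.

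The response is therefore the trajectory of unconstrained DDRS with unit step and the standard start. It stays in a ball of constant radius $C_2$ about the origin. Let $\tilde F=\frac1n\sum_i\tilde f_i$. Letting $l\to\infty$ in each residue class, and using the zero sums and \eqref{P2}, gives
\begin{equation}\label{slope}
\tilde F(x,\xi,r)\ge c_0\max\{h_0-\vartheta\xi,\,0\},\qquad \tilde F(0,h_0/\vartheta,0)=0 .
\end{equation}

\emph{Step 3: scaling.} Let the constant $G_0\ge1$ bound the Lipschitz constants of the $\tilde f_i$. Set
\[
\ell=\frac\alpha{G_0},\qquad f_i=\frac\ell{G_0}\tilde f_i(\cdot/\ell),\qquad \vartheta=\sqrt{h_0\alpha},\qquad \delta=\frac{\ell h_0}\vartheta=\frac\vartheta{G_0}.
\]
The $f_i$ are $1$-Lipschitz, and their trajectory with step $\alpha$ is $\ell$ times the previous one. If $\alpha/h_0$ is below a small constant, then $C_1\vartheta^2\le h_0$, $\delta<1$ and $C_2\ell\le\delta/4$.

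Add one more coordinate, on which the losses do not depend. Let $\M$ be a compact smooth hypersurface that coincides, inside the unit ball, with the hyperplane where this coordinate vanishes. After a dilation, $\M$ satisfies \eqref{geom} with $\tau=1$. The projections do not alter the trajectory, and $\Delta=\mathcal O(\alpha)$. So the instance is normalized.

Let $z=z_{i,k}$, so that $\|z\|\le\delta/4$, and let $y$ be the minimizer that defines $\mathcal S(z)$. If $\|y-z\|\ge\delta/4$, then $\mathcal S(z)\ge\delta$. Otherwise $\|y\|\le\delta/2$, and \eqref{slope} gives $F(y)\ge c_0h_0\ell/(2G_0)$. It also gives $F(y^*)=0$ at a point $y^*$ of the hyperplane with $\|y^*\|=\delta$. Since $N_y\M$ is orthogonal to $y-y^*$, convexity yields
\[
\frac{c_0h_0\ell}{2G_0}\le\ip{\beta(z-y)}{y-y^*}\le\frac32\,\delta\,\mathcal S(z).
\]
In both cases, $\mathcal S(z)$ is at least a constant times $\sqrt{h_0\alpha}$. Finally, $h_0=\mu$ in the symmetric case, while in the other case $\mu=1$ and $h_0$ is a constant. \qed

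\subsection{Proof of Theorem \ref{thm:sharp}}
The upper bound follows from Theorem \ref{thm:upper}. In the next two examples all agents have the same loss $f$ and the same start. Then $\bd_k=-\bg_k$ and, for every $V$, the method reduces to
\begin{equation}\label{central}
g_k\in\alpha\partial f(x_k),\qquad x_k=z_{k-1}+g_{k-1}-g_k,\qquad z_k=\mathcal P_\M(x_k-g_k).
\end{equation}

\emph{The term $1/(\alpha K)$.} Let $a=1/(2\sqrt{\alpha K})\le\frac12$ and $f(y)=\max\{ay_1,-1\}$ on $\R^2$. Let $\M$ be a smooth closed curve that satisfies \eqref{geom} with $\tau=1$ and contains $[-1/a,0]\times\{0\}$. The standard start at the origin gives $z_k=(-(k+1)\alpha a,0)$ for $1\le k\le K$, and $\|z_k\|\le1/(2a)$. Hence $\mathcal S(z_k)^2=a^2=1/(4\alpha K)$.

\emph{The term $\alpha^2$.} Let $\M$ be the unit sphere of $\Cx\times\{0\}\times\R$ inside $\E=\Cx\times\Cx\times\R$. For small $\alpha$, put $\eta=\alpha/3$ and $h=\sqrt{1-\eta^2}$. Choose $\psi\in(0,\pi/4)$ with $\sin^2\psi=\eta/h$, and choose $q$ with $|q|=1$ and $|1-q|=\tan\psi$. Let
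\[
f(y)=\tfrac13\big(|y_2\cos\psi-y_1\sin\psi|+y_3\big),\qquad \gamma=\frac{\sin\psi}{1-q}.
\]
For $k\ge0$, define
\[
z_k=(\eta q^k,0,h),\quad x_k=(\eta q^{k-1}\cos^2\psi,\ \eta q^{k-1}\sin\psi\cos\psi,\ h),\quad g_k=\eta(-q^k\gamma\sin\psi,\ q^k\gamma\cos\psi,\ 1).
\]
The modulus in $f$ vanishes at $x_k$, and $|\gamma|=\cos\psi\le1$. Hence $g_k\in\alpha\partial f(x_k)$. The second equation of \eqref{central} follows from $(1-q)\gamma=\sin\psi$. Next,
\[
q^{-1}\cos^2\psi+\frac{\sin^2\psi}{1-q}=\cos^2\psi,\qquad h-\eta=h\cos^2\psi .
\]
So the first and third coordinates of $x_k-g_k$ are $\cos^2\psi$ times those of $z_k$, which gives the third equation. Also $\|g_0\|\le\alpha$ and $\Delta\le1$, so this is a run on a normalized instance.

On $\M$, the function $f+\frac52\|\cdot-z_k\|^2$ equals
\[
\tfrac13|y_1|\sin\psi-5\eta\re(\bar y_1q^k)+(\tfrac13-5h)y_3+5 .
\]
For small $\alpha$ we have $\sin\psi\ge15\eta$, so its minimizer is the pole $(0,0,1)$. Hence $\mathcal S(z_k)\ge5\eta\ge\alpha$ for all $k$.

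\emph{The term $\mu\alpha$.} Lemma \ref{lem:stall} gives this term when $\alpha\le c\mu$. When $\alpha>c\mu$, it is dominated by $\alpha^2/c$. The constants are uniform in $t$ for symmetric $W$, because $\chi$ is largest at $t=1$.

It remains to count iterations. A step of order $\min\{\epsilon,\epsilon^2/\mu\}$ and $K$ of order $1/(\alpha\epsilon^2)$ give $\mathcal R(\alpha,K)\le\epsilon^2$. Conversely, let $\mathcal R(\alpha,K)\le\epsilon^2$ with $\epsilon$ small. Then $K\ge1/\alpha$, since $\mathcal R$ is nonincreasing in $K$ and $\mathcal R(\alpha,\lceil1/\alpha\rceil)$ is bounded below. Each of the three terms is therefore $\mathcal O(\epsilon^2)$, which forces $K=\Omega(\epsilon^{-3}+\mu\epsilon^{-4})$. \qed

\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}

Here $\bv_k=0$. Let $y$ minimize $F$, and choose $g_i^\star\in\alpha\partial f_i(y)$ with $\sum_ig_i^\star=0$. The same $\bg^\star$ serves for every minimizer $y'$, because the nonnegative numbers $\alpha(f_i(y')-f_i(y))-\ip{g_i^\star}{y'-y}$ sum to zero. The constant sequence $(\bx,\bg,\bu)=(y,\bg^\star,\bg^\star)$ solves \eqref{lin}, and so do the deviations from it. With $\tilde\bg_k=\bg_k-\bg^\star$, equation \eqref{mean} gives
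\begin{equation}\label{fejer}
\|c_k-y\|^2-\|c_{k+1}-y\|^2=\|\hat g_k\|^2+2\ip{\tilde\bg_k}{\bx_k-y}-2\ip{\tilde\bg_k^\perp}{\bx_k^\perp}.
\end{equation}
The middle term on the right is nonnegative by monotonicity.

\emph{Part (i).} Let $\mu=0$ and $H_k=H(\bs_k^\perp-\bg^\star,\bu_k-\bg^\star)$. By \eqref{fejer} and Lemma \ref{lem:energy}, the quantity $\|c_k-y\|^2+H_k$ decreases at each step by at least $\|\hat g_k\|^2+(1-\|V-J\|_2^2)\|\bx_k^\perp\|^2$. Thus $\hat g_k\to0$ and $\bx_k^\perp\to0$. The sequence $\bx_k$ is bounded, and hence so is $\bg_k$. Since subdifferentials have closed graphs, every cluster point of $c_k$ minimizes $F$.

For two cluster points $y$ and $y'$, the difference $\|c_k-y\|^2-\|c_k-y'\|^2$ converges, because $H_k$ is the same for both. Hence $y=y'$, and DDRS converges.

If $\mu>0$, take the losses $\tilde f_i/\alpha$ from Step 2 in the proof of Lemma \ref{lem:stall}, with $\vartheta$ small. By \eqref{slope}, a minimizer exists and the trajectory stays away from all minimizers.

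\emph{Part (ii).} Let $\lambda=2\mu/(1-\mu)^2$ and suppose that $\lambda<1/(\alpha L)$. For an eigenvalue $w$ of $V$ on $\one^\perp$ and $q=e^{\mathrm i\omega}$, the corresponding eigenvalue $T_w(q)$ of \eqref{transfer} satisfies
\[
\re T_w(q)=\frac{(1-\cos\omega)\big[w(1+w)^2+2(1-w-w^2)(1+\cos\omega)\big]}{|q-w|^4}.
\]
The bracket is affine in $\cos\omega$, with endpoint values $w(1+w)^2$ and $(1-w)(4+w-w^2)>0$. It is thus nonnegative for $w\ge0$. For $w<0$ it is at least $w(1+w)^2$, and $|q-w|\ge1+w$. In all cases, $\re T_w\ge-\lambda$.

Up to an exponentially decaying term, each component of $\bx^\perp$ is the output of the stable causal filter $-T_w$ driven by the same component of $\tilde\bg^\perp$. Put $S_K=\sum_{k=1}^K\|\tilde\bg_k\|^2$. Truncating the input after time $K$ and applying Parseval's identity gives
\[
\sum_{k=1}^K\ip{\tilde\bg_k^\perp}{\bx_k^\perp}\le\lambda S_K+\mathcal O(\sqrt{S_K}).
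\]
Cocoercivity gives $\ip{\tilde\bg_k}{\bx_k-y}\ge\|\tilde\bg_k\|^2/(\alpha L)$. Summing \eqref{fejer} now shows that $S_K$ is bounded. By stability, $\sum_k\|\bx_k^\perp\|^2<\infty$. The last term of \eqref{fejer} is then absolutely summable, so $\|c_k-y\|$ converges for every minimizer $y$. We conclude as in part (i).

Conversely, let $h=\alpha L$ satisfy $2\mu h\ge(1-\mu)^2$. Take $e\ne0$ with $Ve=-\mu e$, the losses $f_i(x)=\frac L2(x-e_i)^2$ on $\R$, and $x^\circ=0$. The deviations of $\bs_k$ and $\bu_k$ from equilibrium are multiples of $e$. Their coefficients start at $(h,h)$ and evolve by the matrix
\[
\begin{pmatrix}-\mu/(1+h)&1\\ (1+\mu)h/(1+h)&-\mu\end{pmatrix}.
\]
Its characteristic polynomial at $-1$ equals $((1-\mu)^2-2\mu h)/(1+h)\le0$, so it has a real eigenvalue at most $-1$. Its row sums differ, so $(h,h)$ is a cyclic vector and the deviations do not tend to zero. But $\bx_k\to0$ would force the deviation of $\bs_k$ to zero, and then that of $\bu_k$. Hence DDRS does not converge. \qed

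\end{document}
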